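\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\Treg}{T^n_{\mathrm{reg}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nor}{nor}
\DeclareMathOperator{\Err}{Err}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Intrinsic volumes of random simplices and convex bodies]{Asymptotic normality for intrinsic volumes of proportional order of random simplices and convex bodies}
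\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider independent random points in $\R^n$ whose coordinates are i.i.d.\ and symmetric, with variance one and subexponential tails. We prove a central limit theorem for the logarithm of the $k$th intrinsic volume of the simplex spanned by $n+1$ such points, as $n\to\infty$ and $k/n\to\rho\in(0,1]$. The same is shown for the image of an arbitrary convex body $K\subset\R^n$ under the matrix formed by $n$ of the points. The variance is explicit. It depends on $K$ only through one Minkowski tensor, and on the coordinates only through their fourth moment. The centering is explicit if $\rho=1$ or if the points are Gaussian, and is determined up to a bounded deterministic sequence otherwise. The known central limit theorems for the log-volume in this model are the case $k=n$.
\end{abstract}

\maketitle

\section{Introduction and main results}

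\subsection{Motivation}

Alonso-Guti\'errez, Besau, Grote, Kabluchko, Reitzner, Th\"ale, Vritsiou and Werner \cite{ABG} showed that the log-volume of a random simplex in $\R^n$ is asymptotically normal as $n\to\infty$, if the vertices have i.i.d.\ symmetric coordinates with subexponential tails. They obtained the same for random linear images of arbitrary convex bodies. Both volumes are multiples of a determinant, and the proofs rest on the logarithmic law of Nguyen and Vu \cite{NV}.

The determinant is by now well understood. Bao, Pan and Zhou \cite{BPZ} need only four moments. Liu, Shao, Shi and Xu \cite{LSSX} found sharp moment conditions and optimal rates of convergence. Wang, Han and Pan \cite{WHP} treated Gram determinants of almost square matrices. Volumes of simplices with rotationally invariant or elliptical vertices are studied in \cite{GKT,HJP,GHT}.

The volume is the last of the intrinsic volumes $V_1,\dots,V_n$. In fixed dimension, central limit theorems are available for the whole family, see \cite{TTW,SchZ}. In this paper we extend the high-dimensional theorems of \cite{ABG} for independent coordinates to all $V_k$ with $k$ proportional to $n$, under the same hypotheses. For $k<n$ the reduction to a determinant is lost. The $k$th intrinsic volume of a simplex is a sum over its $k$-faces, of which there may be exponentially many, and each face is weighted by a random external angle. For a general body the answer depends on its shape. The closest result we know for such sums is due to Jalowy and Marynych \cite[Theorem 3.9]{JM}. It concerns the coefficients of the characteristic polynomial of a sample covariance matrix, which are sums of squared volumes and involve no angles.

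Our main tool is deterministic. For every polytope $L$, the function $S\mapsto\ln V_k(S^{1/2}L)$ has the Hessian of a log-determinant, up to an error of bounded operator norm and of Hilbert--Schmidt norm $O(\sqrt k)$, see Proposition \ref{prop:hess}.

\subsection{Main results: the case of simplices}

Throughout, $\xi$ is a symmetric random variable of variance one with subexponential tails of exponent $\alpha>0$, that is,
\begin{equation}\label{eq:tails}
\Pro(|\xi|\ge t^\alpha)\le c_1e^{-c_2t},\qquad t>0,
\end{equation}
for some $c_1,c_2>0$. We put $\kappa:=\E\xi^4-3$. The points $X_1,\dots,X_{n+1}\in\R^n$ have independent coordinates distributed like $\xi$, and
\[
\Sigma_n:=\conv\{X_1,\dots,X_{n+1}\},\qquad \Sigma_n^0:=\conv\{0,X_1,\dots,X_n\}.
\]
We compare these simplices with $\Treg:=\conv\{e_1,\dots,e_{n+1}\}\subset\R^{n+1}$ and $T^n:=\conv\{0,e_1,\dots,e_n\}\subset\R^n$. The letter $Z$ stands for a standard Gaussian variable. We set $\ln0=-\infty$; in the theorems below this value has probability tending to zero.

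\begin{thm}[CLT for intrinsic volumes of random simplices]\label{thm:simplex}
Let $\xi$ be symmetric, of variance one and satisfy \eqref{eq:tails}. Let $k=k_n\le n$ with $k/n\to\rho\in(0,1]$, and put
\[
S_n:=\ln V_k(\Sigma_n)-\ln V_k(\Treg)-\tfrac12\ln\tfrac{n!}{(n-k)!}.
\]
\begin{enumerate}
\item[i)] If $\rho=1$, then
\[
\frac{S_n+\frac12\ln\frac{n+1}{n-k+1}}{\sqrt{\frac12\ln\frac{n+1}{n-k+1}}}\tod Z .
\]
\item[ii)] If $\rho<1$, there is a bounded deterministic sequence $(\beta_n)$, which can be taken to be zero for Gaussian $\xi$, such that
\[
\frac{S_n-\frac14\ln\bigl((1-\rho)(1-\rho^2)\bigr)-\beta_n}{\sqrt{-\frac12\ln(1-\rho^2)+\frac\kappa4\rho^2}}\tod Z .
\]
\end{enumerate}
Both statements also hold with $\Sigma_n^0$ and $T^n$ in place of $\Sigma_n$ and $\Treg$.
\end{thm}

For $k=n$, part i) is \cite[Theorem 1.1]{ABG}, by Stirling's formula. For $k=n-1$ it concerns the surface area and reads
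\[
\frac{\ln\vol_{n-1}(\partial\Sigma_n)+\frac n2\ln n-\frac n2-\frac74\ln n}{\sqrt{\frac12\ln n}}\tod Z .
\]

\subsection{Main results: the case of general convex bodies}

Call a compact convex set $K\subset\R^d$ of dimension at least $k$ \emph{admissible} if $d=n$, or if $d=n+1$ and $K$ lies in the affine hull of $\Treg$. As in \cite{PP,ABG} we consider
\[
\Xi_n(K):=AK\subset\R^n,\qquad A:=(X_1|\dots|X_d).
\]
Then $\Xi_n(\Treg)=\Sigma_n$ and $\Xi_n(T^n)=\Sigma_n^0$. The cube $C^n=[0,1]^n$ gives a parallelotope, and the balls $B_1^n$ and $B_2^n$ give a cross-polytope and an ellipsoid.

The shape of $K$ enters through the symmetric $d\times d$ matrix $M_k(K)$ defined by
\[
\tr\bigl(HM_k(K)\bigr)=\frac{d}{dt}\Big|_{t=0}\ln V_k\bigl((I+tH)K\bigr)\qquad\text{for all symmetric }H.
\]
For a polytope we shall see that $M_k(K)$ is the average of the orthogonal projections onto the directions of the $k$-faces, weighted by volume times external angle. Thus $I-M_k(K)$ is a normalized Minkowski tensor of rank two. We always have $0\preceq M_k(K)\preceq I$ and $\tr M_k(K)=k$.

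\begin{thm}[CLT for intrinsic volumes of random convex bodies]\label{thm:body}
Let $\xi$ be symmetric, of variance one and satisfy \eqref{eq:tails}. Let $k=k_n\le n$ with $k/n\to\rho\in(0,1]$, and let $(K_n)$ be any sequence of admissible sets. With $M:=M_k(K_n)$ put
\begin{align*}
\mu_n&:=\frac12\ln\frac{n!}{(n-k)!}+\frac14\ln\Bigl(1-\frac{k}{n+1}\Bigr)+\frac14\ln\Bigl(1-\frac{\tr M^2}{n+1}\Bigr),\\
\sigma_n^2&:=-\frac12\ln\Bigl(1-\frac{\tr M^2}{n+1}\Bigr)+\frac{\kappa}{4n}\sum_{j=1}^dM_{jj}^2 .
\end{align*}
Then $\liminf\sigma_n^2>0$, and there is a bounded deterministic sequence $(\beta_n)$ with
\[
\frac{\ln V_k(\Xi_n(K_n))-\ln V_k(K_n)-\mu_n-\beta_n}{\sigma_n}\tod Z,\qquad\text{as }n\to\infty.
\]
If $\rho=1$, or if $\xi$ is Gaussian, one can take $\beta_n=0$.
\end{thm}

The matrix $M_k(K)$ commutes with every orthogonal symmetry of $K$, and this often determines it, see Table \ref{tab}. For the deterministic term $V_k(B_p^n)$ we refer to \cite{KMP}.

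\begin{table}[t]
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c||c|}
\hline
$K_n$&$M_k(K_n)$&$\lim\sigma_n^2$\\
\hline\hline
$\Treg$&$\frac kn\bigl(I-\frac{\mathbf 1\mathbf 1^\top}{n+1}\bigr)$&$-\frac12\ln(1-\rho^2)+\frac\kappa4\rho^2$\\
\hline
$C^n$, $B_p^n$ $(p\ge1)$&$\frac knI$&$-\frac12\ln(1-\rho^2)+\frac\kappa4\rho^2$\\
\hline
$B_p^j\times\{0\}$, $j\ge k$, $j/n\to\lambda$&$\frac kjI_j\oplus0$&$-\frac12\ln\bigl(1-\frac{\rho^2}{\lambda}\bigr)+\frac{\kappa\rho^2}{4\lambda}$\\
\hline
$C^k\times\{0\}$&$I_k\oplus0$&$-\frac12\ln(1-\rho)+\frac\kappa4\rho$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Limiting variances in Theorem \ref{thm:body} for $\rho<1$.}\label{tab}
\end{table}

The case $\rho=1$ will follow from a comparison with a single Gram determinant, which needs no growth condition on $k$. We write $O_\Pro(1)$ for a tight sequence.

\begin{thm}\label{thm:compare}
Let $\xi$ be as in Theorem \ref{thm:body}, let $1\le k=k_n\le n-1$, and let $(K_n)$ be admissible. With $A_k:=(X_1|\dots|X_k)$ we have
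\[
\ln V_k(\Xi_n(K_n))-\ln V_k(K_n)-\tfrac12\ln\det(A_k^\top A_k)=O_\Pro(\ln\ln n).
\]
There is $C=C(\alpha)$ such that the left side is $O_\Pro(1)$ if $n-k\ge(\ln n)^C$.
\end{thm}

\begin{rmk}
We do not prove a central limit theorem for $k=o(n)$, and we do not identify $\beta_n$ when $\rho<1$ and $\xi$ is not Gaussian. The case $k=n$ is quoted from \cite{ABG}; our contribution is the case $k<n$.
\end{rmk}

\subsection{Plan of the paper}

Section \ref{sec:geo} contains the geometric identities and introduces the regularization $A^\top A+\eta I$. In Section \ref{sec:compare} we control the dependence on $\eta$, one dyadic scale at a time, and prove Theorem \ref{thm:compare}. Theorems \ref{thm:body} and \ref{thm:simplex} are proved in Section \ref{sec:clt}.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. Constants, including those in $\lesssim$, may depend on the law of $\xi$, but never on $n$, $k$ or the convex body. We always assume that $n$ is large.

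\section{Intrinsic volumes under linear maps}\label{sec:geo}

\subsection{A random face and a random normal vector}

Let $L\subset\R^N$ be a polytope of dimension at least $k\ge1$. For a $k$-face $F$, let $\nor F\subset F^\perp$ be its normal cone and $\gamma_F$ the standard Gaussian measure on $F^\perp$. By \cite[Section 4.2]{Sch},
\[
V_k(L)=\sum_F\vol_k(F)\,\gamma_F(\nor F).
\]
Let $(F,r)$ have the law $V_k(L)^{-1}\vol_k(F)\mathbf 1_{\nor F}(r)\,\gamma_F(dr)$, and denote its expectation by $\av{\cdot}$. Given $F$, the variable $|r|^2$ is $\chi^2_{N-k}$-distributed. The pair arises from the Hadwiger--Wills measure, used for concentration in \cite{LMNPT}, by conditioning on the dimension of the nearest face.

Let $P$ be the orthogonal projection onto the direction space of $F$, and $Q:=I-P$. For vectors $a,b$ we write $P_{ab}=a^\top Pb$, $Q_{ab}=a^\top Qb$ and $r_a=a\cdot r$. For symmetric $H$ put
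\[
p_H:=\tr(HP),\qquad\delta_H:=r^\top Hr-\tr(HQ).
\]
The compression of a matrix $S$ to the direction space of $F$ is denoted by $S|_F$, and $(S|_F)^{-1}$ is extended by zero on $F^\perp$.

Let $T$ be invertible and $S=T^\top T$. The face $TF$ of $TL$ has the normal cone $T^{-\top}\nor F$. The Jacobian of $T$ on $F$ is $\det(S|_F)^{1/2}$. That of $T^{-\top}$ on $F^\perp$ is the square root of $\det(S^{-1}|_{F^\perp})=\det(S|_F)/\det S$. Hence
\begin{equation}\label{eq:w}
\frac{V_k(TL)}{V_k(L)}=\av{w_S},\qquad w_S:=\frac{\det(S|_F)}{\sqrt{\det S}}\exp\Bigl(-\frac12r^\top(S^{-1}-I)r\Bigr).
\end{equation}
Moreover, the pair belonging to $TL$ is $(TF,T^{-\top}r)$ under the law tilted by $w_S$.

\begin{lemma}\label{lem:parts}
\begin{enumerate}
\item[i)] If $U$ is a smooth vector field with $|U(r)|+\|DU(r)\|=O(e^{|r|^2/4})$, then $\av{r\cdot U(r)}=\av{\tr(Q\,DU(r))}$. In particular, $\av{rr^\top}=\av Q$, and $\av{e^{r_a^2/4}}\le\sqrt2$ for $|a|=1$.
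\item[ii)] The tensor $\cY_{abce}:=\av{P_{ab}(r_cr_e-Q_{ce})}$ is symmetric in all four arguments.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the divergence theorem to $e^{-|r|^2/2}QU(r)$ on $\nor F$, multiply by $\vol_k(F)$ and sum over $F$. The facets of $\nor F$ are the cones $\nor F'$ of the $(k+1)$-faces $F'\supset F$. The inner unit normal of such a facet is the outer unit normal $\mathbf n=\mathbf n(F,F')$ of $F'$ at $F$. For fixed $F'$ the boundary terms cancel by Minkowski's relation $\sum_{F\subset F'}\vol_k(F)\,\mathbf n(F,F')=0$. This proves the identity in i). The field $U=r_a^{2j-1}a$ gives $\av{r_a^{2j}}\le(2j-1)\av{r_a^{2j-2}}$, so the even moments of $r_a$ are at most the Gaussian ones.

For ii) use $U_F(r)=r_e(Q_{ab}c-Q_{ac}b)$, which depends on $F$. If $Q'$ is the projection onto $F'^\perp$, then $Q=Q'+\mathbf n\mathbf n^\top$, and therefore
\[
\mathbf n\cdot U_F(r)=\mathbf n\cdot r_e(Q'_{ab}c-Q'_{ac}b).
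\]
So the boundary terms cancel again, and
\[
\av{Q_{ab}(r_cr_e-Q_{ce})}=\av{Q_{ac}(r_br_e-Q_{be})}.
\]
Since $\av{rr^\top-Q}=0$, this says that $\cY_{abce}=\cY_{acbe}$. The symmetries in $(a,b)$ and in $(c,e)$ are obvious.
\end{proof}

It follows that the form $\cY(H,H'):=\av{p_H\delta_{H'}}$ is symmetric, and that
\begin{equation}\label{eq:Y}
\cY(H,H)=\av{|PHr|^2-\tr(HPHQ)}=-\av{|QHr|^2-\tr(HQHQ)}.
\end{equation}

\subsection{The second variation}

Part i) of the next proposition comes from differentiating a Brunn--Minkowski inequality twice, a classical source of variance bounds (see \cite{Col}).

\begin{prop}\label{prop:hess}
Let $f(S):=\ln V_k(S^{1/2}L)$ and $M:=\av P$. The following hold with absolute constants.
\begin{enumerate}
\item[i)] $\Var p_H+\av{\delta_H^2}\lesssim\tr(H^2\av Q)$ for all symmetric $H$.
\item[ii)] $\nabla f(I)=M/2$, so that $M=M_k(L)$, and
\[
\nabla^2f(I)(H,H')=-\tfrac12\tr(MHMH')+\cE(H,H').
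\]
As an operator on the Euclidean space of symmetric matrices, $\cE$ satisfies $\|\cE\|\lesssim1$ and $\|\cE\|_2^2\lesssim k$.
\item[iii)] For every orthogonal projection $\Pi$, the function $s\mapsto V_k((I-\Pi+s\Pi)L)$ is convex on $[0,\infty)$.
\end{enumerate}
\end{prop}

\begin{proof}
i) We may assume $N>k$. Put $a=\tr(HQ)$ and $b=r^\top Hr$. Lemma \ref{lem:parts} with $U=bHr$ gives $\av{b\delta_H}=2\av{|QHr|^2}$. Also $\av{a\delta_H}=-\cY(H,H)$. By \eqref{eq:Y},
\[
\av{\delta_H^2}=\av{|QHr|^2+\tr(HQHQ)}\le2\tr(H^2\av Q).
\]
Now take $S^{-1}=I+tH$ in \eqref{eq:w}. The mixed volume of $k$ copies of $L$ and $N-k$ copies of $(I+tH)^{1/2}B_2^N$ is a constant multiple of
\[
(\det S)^{-1/2}\av{w_S}=\av{\det\bigl((I+tH)|_{F^\perp}\bigr)e^{-tb/2}}.
\]
The support function of the ellipsoid is concave in $t$. Mixed volumes are monotone, and $C\mapsto V(L[k],C[N-k])^{1/(N-k)}$ is concave under Minkowski combinations \cite[Theorem 7.4.5]{Sch}. So the last display is log-concave in $t$. Its second logarithmic derivative at $0$ gives $\Var(a-b/2)\le\av{\tr(HQHQ)}$. Since $\tr H-p_H=a=2(a-b/2)+\delta_H$, part i) follows. By duality, every random variable $w$ satisfies
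\begin{equation}\label{eq:dual}
\|\av{w(P-M)}\|_2^2+\|\av{w(rr^\top-Q)}\|_2^2\lesssim\av{|w|^2}.
\end{equation}

ii) The derivative of $w_{I+tH}$ at $t=0$ is $(p_H+\delta_H)/2$, whence $\nabla f(I)=M/2$. Applied to $S^{1/2}L$, this gives $\nabla\av{w_S}=\frac12\av{w_S(S|_F)^{-1}}$. Differentiating once more,
\begin{equation}\label{eq:second}
4\frac{d^2}{dt^2}\Big|_{t=0}\av{w_{I+tH}}=\av{p_H^2-2\tr(HPHP)}+\cY(H,H).
\end{equation}
With $P^\circ=P-M$ we obtain
\[
4\cE(H,H)=\Var p_H-2\av{\tr(HP^\circ HP^\circ)}+\av{\tr(HP^\circ)\delta_H}.
\]
Part i) and $\|P^\circ\|\le1$ show that $\|\cE\|\lesssim1$. Up to permutations of the indices, the coefficients of the three terms are $\av{P^\circ_{ij}P^\circ_{i'j'}}$ and $\av{P^\circ_{ij}(r_{i'}r_{j'}-Q_{i'j'})}$. By \eqref{eq:dual} with $w=P^\circ_{ij}$, the sum of their squares is $\lesssim\av{\|P^\circ\|_2^2}\le k$.

iii) As $L$ is arbitrary and $V_k$ is continuous, it suffices to consider the second derivative at $s=1$. By \eqref{eq:second} and \eqref{eq:Y}, it equals $V_k(L)$ times
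\[
\av{p_\Pi+p_\Pi^2-2\tr(\Pi P\Pi P)}+\cY(\Pi,\Pi)=\av{p_\Pi^2-\tr(\Pi P\Pi P)+|P\Pi r|^2}.
\]
This is non-negative because $P\Pi P\succeq0$.
\end{proof}

\subsection{Shears}

Let $|u|=1$, $v\ne0$, $\hat v=v/|v|$ and $T_t=I+tuv^\top$, where $|t\,u\cdot v|<1$. Let $w(t)$ be the weight \eqref{eq:w} of $T_t$, and $P(t)$ the projection belonging to $T_tF$. Put
\[
t':=\frac{t}{1+t\,u\cdot v},\qquad J(t):=\exp\bigl(t'r_ur_v-\tfrac12t'^2|v|^2r_u^2\bigr).
\]

\begin{lemma}\label{lem:shear}
Let $b=Pv/|Pv|$ and $z=(1+tP_{uv})b+t|Pv|Qu$. Then
\begin{equation}\label{eq:shear}
w(t)=\frac{(1+tP_{uv})^2+t^2P_{vv}Q_{uu}}{1+t\,u\cdot v}J(t),\qquad P(t)=P-bb^\top+\frac{zz^\top}{z^\top z},
\end{equation}
where $P(t)=P$ if $Pv=0$. Moreover,
\begin{equation}\label{eq:shear2}
\frac{d^2}{dt^2}\av{w(t)}=\frac{\av{P_{vv}\,r_u^2\,J(t)}}{(1+t\,u\cdot v)^3}.
\end{equation}
\end{lemma}

\begin{proof}
The map $T_t$ fixes the directions of $F$ that are orthogonal to $v$, and $z$ is the component of $T_tb$ orthogonal to them. Together with $T_t^{-\top}r=r-t'r_uv$ this gives \eqref{eq:shear}.

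We have $T_t^\top T_t=I+tH+t^2vv^\top$ with $H=uv^\top+vu^\top$. Lemma \ref{lem:parts} gives $\cY(H,H)=4\cY_{vvuu}$. By \eqref{eq:second}, the second derivative at $t=0$ is
\[
\av{P_{vv}-P_{uu}P_{vv}+P_{vv}(r_u^2-Q_{uu})}=\av{P_{vv}r_u^2}.
\]
For general $t$, apply this to $T_tL$ and $v_t=v/(1+t\,u\cdot v)$, noting that $T_{t+s}=(I+suv_t^\top)T_t$. Since $v_t^\top P(t)v_t=P_{vv}/z^\top z$ and $u\cdot T_t^{-\top}r=r_u/(1+t\,u\cdot v)$, we get \eqref{eq:shear2}.
\end{proof}

The formulas \eqref{eq:shear} extend analytically in $t$. Put $\Omega:=\exp((r_u^2+r_{\hat v}^2)/1000)$. Since $P_{uv}=u\cdot v-Q_{uv}$, for complex $t$ with $|t||v|\le c_0$ we have
\begin{equation}\label{eq:complex}
|w(t)-1|\lesssim|t|\bigl(|u\cdot v|+|v||Qu|+|v||r_u|\bigr)\Omega,\qquad\|P(t)-P\|_1\lesssim|t||v||Qu|.
\end{equation}
We choose the absolute constant $c_0$ so small that $\av{|w(t)-1|^2}\le1/4$ on this disc. This is possible by Lemma \ref{lem:parts} i).

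\subsection{Regularization}\label{sec:reg}

From now on $K=K_n$ and $f(S)=\ln V_k(S^{1/2}K)$. By the Gaussian form of Kubota's formula, $e^{f(S)}$ is a constant multiple of $\E\vol_k(BK)$, where $B$ has $k$ independent $\mathcal N(0,S)$ rows. So $f$ is smooth, and $M_k(K)$ is continuous in $K$. Up to a translation, there is a polytope $K'$ with $K'\subset K\subset(1+n^{-2})K'$ and with $M_k(K')$ as close to $M_k(K)$ as we wish. Replacing $K$ by $K'$ changes $\ln V_k(AK)$ and $\ln V_k(K)$ by at most $1/n$. We may therefore assume that $K$ is a polytope.

Let $a_{ij}$ be the entries and $Y_1,\dots,Y_n\in\R^d$ the rows of $A$, and let $\partial=\partial_{ij}$ be the derivative in $a_{ij}$. Put $m:=n-k$ and assume $m\ge1$, so that $d-k\le2m$. For $\eta>0$ define
\begin{gather*}
W:=A^\top A,\qquad W_\eta:=W+\eta I,\qquad\Lambda:=W_\eta^{-1},\qquad x:=\sqrt{n\eta},\\
\Phi=\Phi_\eta:=f(W_\eta),\qquad G:=2\nabla f(W_\eta),\qquad\varphi:=\eta\tr G,\qquad y:=\eta\tr\Lambda .
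\end{gather*}
Our object is $\Phi_0:=\ln V_k(AK)=\lim_{\eta\to0}\Phi_\eta$. Proposition \ref{prop:hess} for $W_\eta^{1/2}K$ gives
\begin{equation}\label{eq:G}
\begin{gathered}
G=\Lambda^{1/2}M_k(W_\eta^{1/2}K)\Lambda^{1/2},\qquad\nabla_A\Phi=AG,\qquad\frac{d\Phi}{d\eta}=\frac{\varphi}{2\eta},\\
\nabla^2f(W_\eta)(H,H')=-\tfrac12\tr(GHGH')+\cE(\Lambda^{1/2}H\Lambda^{1/2},\Lambda^{1/2}H'\Lambda^{1/2}).
\end{gathered}
\end{equation}
In particular, $0\preceq G\preceq\Lambda$ and $\tr(GW)=k-\varphi$. A variation $\dot A$ of $A$ causes a variation $\dot W$ with
\begin{equation}\label{eq:dW}
\|\Lambda^{1/2}\dot W\Lambda^{1/2}\|_2\le2\eta^{-1/2}\|\dot A\|_2 .
\end{equation}

Append the matrix $\sqrt\eta\,I_d$ below $A$ to get $\tilde A$. In the sequel $\av\cdot$ refers to $L=\tilde AK\subset\R^{n+d}$, for which $V_k(L)=e^{\Phi}$. Let $\Pi$ be the projection onto the last $d$ coordinates, and $O=\tilde A\Lambda\tilde A^\top$ the projection onto the range of $\tilde A$. We label the faces of $L$ by those of $K$. With $G_F:=(W_\eta|_F)^{-1}$ we have
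\begin{equation}\label{eq:p}
P=\tilde AG_F\tilde A^\top,\qquad G=\av{G_F},\qquad\varphi=\av{p_\Pi},\qquad\max(0,y-2m)\le p_\Pi\le y .
\end{equation}
Proposition \ref{prop:hess} iii) and the tangent line at $s=1$ give
\begin{equation}\label{eq:tangent}
(1-\varphi)e^{\Phi_\eta}\le e^{\Phi_0}\le e^{\Phi_\eta}.
\end{equation}
Write $r=r'+r''$ with $r'=Or$. Then $r'$ lies in the range of the projection $O-P$, which has rank $d-k$. The vector $r''$ is standard Gaussian in $\ker O$ and independent of $(F,r')$. For $i\le n$ the variance of $r_i''$ is
\[
q_i:=1-O_{ii}=\eta\bigl((AA^\top+\eta I)^{-1}\bigr)_{ii}\le Q_{ii}.
\]
Adding $t$ to $a_{ij}$ turns $L$ into $T_tL$, where
\begin{equation}\label{eq:uv}
u=e_i,\qquad v=v^j:=\tilde A\Lambda e_j;\qquad|v|^2=\Lambda_{jj},\quad u\cdot v=(A\Lambda)_{ij},\quad P_{vv}=(G_F)_{jj}.
\end{equation}
We call $\{A+te_ie_j^\top:|t|\le|a_{ij}|\}$ the \emph{segment} of $(i,j)$.

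Let $\alpha_1=8\alpha+2$. Let $X$ consist of at most $n+1$ independent copies of $\xi$, and let $0\preceq B\preceq I$ be fixed. Truncation at $\lambda^{2\alpha}$ and the Hanson--Wright inequality \cite{RV2} give
\begin{equation}\label{eq:HW}
\Pro\bigl(\tfrac12\tr B-\lambda^{\alpha_1}\le X^\top BX\le2\tr B+\lambda^{\alpha_1}\bigr)\ge1-e^{-\lambda},\qquad\lambda\ge(\ln n)^2 .
\end{equation}
Set $\ell:=(\ln n)^{2\alpha_1+1}$. The next lemma contains a weak form of the local law at the hard edge, compare \cite{CMS}.

\begin{lemma}\label{lem:good}
There is an event $\cG$, with $\Pro(\cG^c)$ decaying faster than any power of $n$, on which
\[
\max_{i,j}(1+a_{ij}^4)\le\ell,\qquad\max_i\sum_j(1+a_{ij}^4)^2\lesssim n,\qquad\|A\|\lesssim\sqrt n,
\]
and, for all $\eta$ with $x\ge\ell$,
\[
\max_j\Lambda_{jj}\lesssim1/x,\qquad\max_iq_i\lesssim\eta/x,\qquad y\asymp\min(x,n).
\]
\end{lemma}

\begin{proof}
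The first three bounds are standard. They follow from \eqref{eq:tails}, from Rosenthal's inequality, and from \cite{Lat} combined with truncation and Talagrand's concentration inequality.

The quantities $\eta\Lambda_{jj}$ and $q_i$ increase with $\eta$ and are at most one. So it suffices to treat $O(\ln n)$ dyadic values of $\eta$ with $\ell/2\le x\le n$. By Schur's formula, $1/\Lambda_{jj}=\eta+X_j^\top B_jX_j$, where $B_j=\eta(AA^\top-X_jX_j^\top+\eta I)^{-1}$. Interlacing gives $|\tr B_j-y|\le2$. By \eqref{eq:HW} with $\lambda=(\ln n)^2$, outside a negligible event we have
\[
\eta+y/2-o(\ell)\le1/\Lambda_{jj}\le\eta+2y+o(\ell)\qquad\text{for all }j.
\]
The same holds for $\eta/q_i$, by using rows. The upper bound yields $y(\eta+2y+o(\ell))\ge x^2$. As $\eta\le x$ and $\ell\le2x$, we get $y\gtrsim x$. Now the lower bound gives the estimates for $\Lambda_{jj}$ and $q_i$, and summing over $j$ gives $y\lesssim x$.
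\end{proof}

We shall only differentiate for $n^{-2}\le\eta\le2n^4$. In this range $|v|\le n$. By \eqref{eq:complex} and Cauchy's estimates, all functions of $A$ that we differentiate, and their derivatives of any fixed order, are bounded by polynomials in $n$ and $\|A\|$. Hence $\cG^c$ contributes $O(n^{-10})$ to the expectations below, and we omit such terms.

\section{Proof of Theorem \ref{thm:compare}}\label{sec:compare}

\subsection{Reduction to dyadic increments}

Let $\Phi^\square$ and $\varphi^\square$ be the quantities $\Phi$ and $\varphi$ for the cube $C^k\times\{0\}\subset\R^d$. Then $\Phi_0^\square=\frac12\ln\det(A_k^\top A_k)$. We also need a deterministic counterpart. Let $\varphi^\flat=\varphi^\flat_\eta>0$ solve
\[
\varphi^\flat(m+\eta+\varphi^\flat)=\eta k,\qquad\text{and put}\qquad\Phi^\flat_\eta:=\int_0^\eta\frac{\varphi^\flat_s}{2s}\,ds\le\frac{x^2}{2m}.
\]
Set $\Theta^\square=\Phi-\Phi^\square$ and $\Theta^\flat=\Phi-\Phi^\flat$.

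\begin{prop}\label{prop:dyadic}
Let $\eta\le n^4$.
\begin{enumerate}
\item[i)] If $m\ge\ell^4$ and $m^{1/4}\le x\le m$, then
\[
\E\varphi\lesssim\frac{x^2}m+x^{-1/3},\qquad\E(\Theta^\flat_{2\eta}-\Theta^\flat_\eta)^2\lesssim\Bigl(\frac xm\Bigr)^{1/4}+x^{-1/4}.
\]
\item[ii)] If $x\ge\max(m,\ell)$, then $\E(\Theta^\square_{2\eta}-\Theta^\square_\eta)^2\lesssim\frac{m+\ell}x+\min(\frac xn,\frac nx)$.
\item[iii)] If $m<\ell^4$ and $1/\ell\le x\le\max(m,\ell)$, then $\E(\Theta^\square_{2\eta}-\Theta^\square_\eta)^2\lesssim1$.
\end{enumerate}
These bounds hold for every polytope $K\subset\R^d$ of dimension at least $k$.
\end{prop}

We first deduce the theorem. The function $f$ is monotone, since its gradient is positive semidefinite. For $\eta=n^4$ we have $\eta I\preceq W_\eta\preceq(\eta+Cn)I$ on $\cG$. Hence $\Theta^\square_{n^4}=\ln V_k(K)+o(1)$ on $\cG$, and it remains to bound $\Theta_{n^4}^\square-\Theta_0^\square$.

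Suppose that $m\ge\ell^4$ and $m^{1/4}\le x\le m$. Halve $\eta$ repeatedly until a value $\eta_0$ with $\sqrt{n\eta_0}\in[m^{1/4},2m^{1/4}]$ is reached. There $\E\varphi\to0$, so \eqref{eq:tangent} shows that $\Phi_{\eta_0}-\Phi_0\to0$ in probability. Also $\Phi^\flat_{\eta_0}\to0$. Summing the $L^2$-norms in i), we obtain
\begin{equation}\label{eq:remove}
\Phi_0=\Phi_\eta-\Phi_\eta^\flat+\Upsilon_\eta+o_\Pro(1),\qquad(\E\Upsilon_\eta^2)^{1/2}\lesssim(x/m)^{1/8}+m^{-1/32}.
\end{equation}
Apply this to $K$ and to the cube, with $x\asymp m$. The $L^2$-norms in ii) have a bounded sum over the remaining dyadic scales. Thus $\Theta_{n^4}^\square-\Theta_0^\square=O_\Pro(1)$.

Now suppose that $m<\ell^4$, and stop at $\eta_0\asymp1/(n\ell^2)$. There are $O(\ln\ln n)$ dyadic scales in iii), so $\Theta^\square_{n^4}-\Theta^\square_{\eta_0}=O_\Pro(\ln\ln n)$. The faces of either body are parallel to a fixed space $E$, which is $\R^n\times\{0\}$ or $\mathbf 1^\perp$. We claim that $\|(W|_E)^{-1}\|=O_\Pro(n)$.

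By \cite[Theorem 1.1]{RV1}, an $n\times n$ matrix with independent centered entries of variance one and bounded fourth moments has an inverse of norm $O_\Pro(\sqrt n)$. This settles the first choice of $E$. For $E=\mathbf 1^\perp$, append the row $\mathbf 1^\top$ to $A$, which does not change $|Az|$ for $z\in E$. Then multiply the columns by independent random signs. As $\xi$ is symmetric, the resulting square matrix has independent entries, and the claim follows.

Using Lemma \ref{lem:good} at $\eta_1=\ell^2/n$, we get
\[
\tr(W|_E)^{-1}\le\bigl(1+\eta_1\|(W|_E)^{-1}\|\bigr)\tr W_{\eta_1}^{-1}=O_\Pro(n\ell).
\]
Since $G_F\preceq(W|_E)^{-1}$, it follows that $0\le\Phi_{\eta_0}-\Phi_0\le\eta_0\tr(W|_E)^{-1}=O_\Pro(1/\ell)$ for both bodies. This proves Theorem \ref{thm:compare}, given Proposition \ref{prop:dyadic}.\hfill$\Box$

\subsection{An equation for $\varphi$ and bounds for the derivatives}

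Put
\[
\nu:=\min(y,m),\qquad D:=m+y+\eta,\qquad\varepsilon:=\nu/D,\qquad\cL:=\sum_{i,j}(\partial_{ij}^2-a_{ij}\partial_{ij}).
\]
In the rest of this section, gradients are taken with respect to $A$.

\begin{lemma}\label{lem:loop}
For every matrix $A$,
\begin{equation}\label{eq:loop}
\eta\cL\Phi=\varphi(m+\eta+\varphi)-\eta k-\eta\|\nabla\Phi\|_2^2+O(\nu).
\end{equation}
Furthermore, $\eta\|\nabla\Phi\|_2^2\le y$, $\eta\|\nabla\Theta^\square\|_2^2\lesssim\nu$ and $\eta\|\nabla\varphi\|_2^2\lesssim y$.
\end{lemma}

\begin{proof}
By \eqref{eq:shear2} and \eqref{eq:uv},
\[
\eta e^{-\Phi}\sum_{i,j}\partial_{ij}^2e^{\Phi}=\av{p_\Pi(|r|^2-r^\top\Pi r)}=\av{p_\Pi(m+p_\Pi-\delta_\Pi)}.
\]
Here we used that $|r|^2$ has mean $n+d-k$ given $F$. The right side equals $m\varphi+\varphi^2+\Var p_\Pi-\cY(\Pi,\Pi)$. For $H=O\Pi O$ we have $p_\Pi=p_H$, and hence $\cY(\Pi,\Pi)=\cY(H,H)$ by the symmetry of $\cY$. By Proposition \ref{prop:hess} i), the last two terms are
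\[
O\bigl(\tr(H^2\av Q)\bigr)=O\bigl(\min(y,d-k)\bigr).
\]
Since $\sum a_{ij}\partial_{ij}\Phi=k-\varphi$, equation \eqref{eq:loop} follows.

Next, $\|AG\|_2^2\le\tr G$. The matrix $\Lambda-G$ also lies between $0$ and $\Lambda$, so $\eta\|A(\Lambda-G)\|_2^2\le y-\varphi\le2\nu$. Applying this to both bodies gives the bound for $\Theta^\square$. Finally, the variation of $\varphi$ is $2\eta\nabla^2f(W_\eta)(I,\dot W)$. By \eqref{eq:G} and \eqref{eq:dW} it is $O(\eta^{1/2}\|\Lambda\|_2\|\dot A\|_2)$, and $\eta^2\|\Lambda\|_2^2\le y$.
\end{proof}

We shall integrate \eqref{eq:loop} by parts, as in the cumulant method for resolvents (see \cite{LP}). Taylor expansion at $a_{ij}=0$, together with $\E\xi=\E\xi^3=0$ and $\E\xi^2=1$, gives
\begin{equation}\label{eq:stein}
\begin{gathered}
\bigl|\E[h\,\cL\Theta+\nabla h\cdot\nabla\Theta]\bigr|\lesssim\E\Err(h,\Theta),\\
\Err(h,\Theta):=\sum_{i,j}(1+a_{ij}^4)\sup|\partial_{ij}^3(h\,\partial_{ij}\Theta)|,
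\end{gathered}
\end{equation}
for smooth functions $h,\Theta$ of $A$. The supremum is over the segment of $(i,j)$. The next two lemmas control this error.

\begin{lemma}\label{lem:der}
On $\cG$, for $x\ge\ell$, there are numbers $0\le\zeta=\zeta_{ij}\lesssim x^{-1/2}$ such that, on the segment of $(i,j)$,
\begin{gather*}
|\partial^b\Phi|\lesssim\zeta^b\quad(1\le b\le4),\qquad|\partial\Phi|\lesssim x^{1/2}\zeta^2,\\
|\partial^b\varphi|\lesssim D\zeta^b\quad(b=1,2),\qquad|\partial^3\varphi|\lesssim Dx^{-1/2}\zeta^2 .
\end{gather*}
Moreover,
\begin{equation}\label{eq:R}
\cR:=\eta\sum_{i,j}(1+a_{ij}^4)\zeta_{ij}^4\lesssim\bigl(m+\min(n,\eta)\bigr)(\varphi/x)^{1/4}+\ell+\nu .
\end{equation}
All right-hand sides are evaluated at $A$.
\end{lemma}

\begin{proof}
With $u,v$ as in \eqref{eq:uv}, define
\[
\omega^4:=|v|^4\av{P_{\hat v\hat v}\,r_i^4\,\Omega^2},\qquad\zeta^4:=\omega^4+\frac{(u\cdot v)^2+\av{P_{uv}}^2}{x}+\frac{\varepsilon\av{Q_{ii}}}{x^2}.
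\]
Since $|v|\lesssim x^{-1/2}$, we have $\zeta\lesssim x^{-1/2}$ and $|u\cdot v|+|\av{P_{uv}}|\lesssim\zeta$. On the segment, $|t|x^{-1/2}\le\ell^{-1/4}$.

Differentiating \eqref{eq:shear2} and using Jensen's inequality, we find for $b=2,3,4$ that
\[
\Bigl|\frac{d^b}{dt^b}\av{w(t)}\Bigr|\lesssim\av{P_{vv}\,r_i^2\,(|u\cdot v|+|v||r_i|)^{b-2}\,\Omega}\lesssim\zeta^b .
\]
The first derivative is therefore $\av{P_{uv}}+O(|t|\zeta^2)$. As $\av{w(t)}\ge1/2$, the bounds for $\Phi$ follow.

The change of $\varphi$ is
\[
\varphi(t)-\varphi=\frac{\av{w(t)\tr(\Pi(P(t)-P))}+\av{(w(t)-1)(p_\Pi-\varphi)}}{\av{w(t)}}.
\]
By \eqref{eq:p} we have $|p_\Pi-\varphi|\le2\nu$, and $\nu\ge1$ on $\cG$. So \eqref{eq:complex}, the identity $\av{r_i^2}=\av{Q_{ii}}$ and Cauchy's estimates give
\[
|\partial^b\varphi|\lesssim\varepsilon D\,|v|^{b-1}\bigl(|u\cdot v|+|v|\av{Q_{ii}}^{1/2}\bigr).
\]
This implies the bounds for $\varphi$.

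We turn to \eqref{eq:R}. For fixed $j$, the numerators of the second term of $\zeta^4$ sum over $i$ to at most $2|v|^2$. So this term contributes $O(\ell\eta n/x^2)=O(\ell)$. Since $\sum_{i\le n}\av{Q_{ii}}=m+\varphi\le D$, the third term contributes $O(\nu)$.

For the first term put $\cS:=\sum_{i\le n}r_i^4e^{r_i^2/500}$. We apply the Cauchy--Schwarz inequality in $j$ and then twice in $\av\cdot$. This gives
\begin{align*}
\sum_{i,j}(1+a_{ij}^4)\omega_{ij}^4&\lesssim\sqrt n\,\av{\cS^2}^{1/2}\Bigl(\sum_j|v^j|^7G_{jj}^{1/2}\Bigr)^{1/2}\\
&\lesssim\sqrt n\,\av{\cS^2}^{1/2}\Bigl(x^{-7/2}\sqrt{n\varphi/\eta}\Bigr)^{1/2}=\frac{\av{\cS^2}^{1/2}}{\eta}\Bigl(\frac\varphi x\Bigr)^{1/4}.
\end{align*}
It remains to show that $\av{\cS^2}^{1/2}\lesssim m+\min(n,\eta)$. With $\cS_c:=\sum_i(r_i')^2e^{c(r_i')^2}$ we have
\[
\cS\lesssim\cS_{1/100}+\sum_{i\le n}(r_i'')^4e^{(r_i'')^2/100}.
\]
The Gaussian sum has $L^2$-norm $\lesssim\sum_iq_i^2\lesssim\min(n,\eta)$. For $\cS_c$, let $U_i=r_i'e^{c(r_i')^2}$, whose derivative in $r_i'$ is at most $1+3c(r_i')^2e^{c(r_i')^2}$. Apply Lemma \ref{lem:parts} i) to $OU$ and to $\cS_cOU$, and recall that $OQO$ is a projection of rank at most $2m$. We get $\av{\cS_c}\le2m+3c\av{\cS_c}$, so that $\av{\cS_c}\le4m$ for $c\le1/25$. We also get
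\[
\av{\cS_c^2}\le\av{\cS_c(2m+3c\cS_c)}+\av{|U||\nabla_{r'}\cS_c|}\le\av{\cS_c(2m+3c\cS_c)}+2\av{\cS_{4c}}.
\]
For $c=1/100$ this yields $\av{\cS_c^2}\lesssim m^2$.
\end{proof}

For $x<\ell$ the vector $v$ need not be short. We use instead that $e_i$ is almost parallel to nearly all faces.

\begin{lemma}\label{lem:small}
Let $m<\ell^4$ and $1/\ell\le x\le2\ell$. Outside an event whose probability decays faster than any power of $n$, we have $|\partial^b\Phi|+|\partial^b\varphi|\lesssim n^{-2b/5}$ for $1\le b\le4$ on all segments.
\end{lemma}

\begin{proof}
We work on $\cG$. By monotonicity, $y\lesssim\ell$ in the present range, and $\Lambda_{jj}+q_i/\eta\lesssim\ell^2/x$ for all $x\ge1/\ell$. In particular $|v|^2\lesssim\ell^3$. The singular value decomposition gives
\[
(A\Lambda)_{ij}^2\le\bigl((AA^\top+\eta I)^{-1/2}\bigr)_{ii}\bigl(W_\eta^{-1/2}\bigr)_{jj}.
\]
Insert $B^{-1/2}=\frac1\pi\int_0^\infty(B+sI)^{-1}s^{-1/2}ds$. Use the bounds just stated for $s\le n$, and the bound $1/s$ for $s>n$. This shows that $|u\cdot v|\lesssim\ell^3n^{-1/2}$.

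For a fixed face $F$, the Sherman--Morrison formula gives $Q_{ii}=\eta/(\eta+Y_i^\top BY_i)$. Here $B$ is the matrix $\eta G_F$ computed without the $i$th row, so $0\preceq B\preceq I$ and $\tr B\ge y-2m$. Call $F$ \emph{bad} if $\max_{i\le n}Q_{ii}>Cn^{-9/10}$ at the scale $x=n^{1/10}$, with $C$ a large constant. By \eqref{eq:HW} with $\lambda=n^{1/(20\alpha_1)}$, we have $\Pro(\cG\cap\{F\text{ bad}\})\le ne^{-\lambda}$. By Markov's inequality we may assume that the bad faces have mass at most $e^{-\lambda/2}$ under the deterministic face law of $K$.

By \eqref{eq:w} and radial integration, the face law of $S^{1/2}K$ has a density with respect to that of $K$ which is proportional to $\det(S^{-1}|_{F^\perp})$ times an average of $(z^\top S^{-1}z)^{-(d-k)/2}$ over unit vectors $z$. This density is at most $(\|S\|\|S^{-1}\|)^{3m}$. So at every point of every segment, the bad faces have mass at most $n^{Cm}e^{-\lambda/2}\le e^{-\lambda/3}$. Now use \eqref{eq:shear} based at that point, and the $\chi^2$-law of $|r|^2$ given $F$. It follows that the bad faces contribute at most $e^{-\lambda/4}\av{w(t)}$ to $\av{w(t)}$, to $\av{w(t)\tr(\Pi P(t))}$, and to their first four derivatives.

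Since $Q_{ii}$ increases with $\eta$, every other face has $|Qu|\lesssim n^{-0.45}$. For such a face,
\[
|r_u|\le|Qu|(|r'|+|Z'|),\qquad|r_v|\le|v||r'|.
\]
Here $Z'=r_i''/\sqrt{q_i}$ is standard Gaussian, and given $F$ the variable $|r'|^2$ is $\chi^2_{d-k}$ with $d-k\le2\ell^4$. On the complex disc $|t|\le n^{0.44}$, the exponent of $J(t)$ is thus at most $n^{-1/200}(|r'|^2+Z'^2)$ in modulus. By \eqref{eq:shear}, on this disc the prefactor of $J(t)$ is $1+o(1)$ and $\|P(t)-P\|_1=o(1)$. So these faces contribute $1+o(1)$ to $\av{w(t)}$ and $O(\ell)$ to $\av{w(t)\tr(\Pi P(t))}$. Cauchy's estimates bound the $b$th derivatives of these contributions on the segment by $O(\ell n^{-0.44b})$. The lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dyadic}}

Let $*=\flat$ in case i), and $*=\square$ otherwise. Put $\Theta=\Theta^*$, $\Delta=\Theta_{2\eta}-\Theta_\eta$ and
\[
\tilde D_s:=m+s+\varphi_s+\varphi_s^*,\qquad s\in[\eta,2\eta].
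\]
On this interval $y$, $\nu$ and $D$ change by at most a factor of two. By \eqref{eq:p}, $\tilde D_s\ge D/3$. On $\cG$ we have $s\|\nabla\Theta_s\|_2^2\lesssim\nu$ by Lemma \ref{lem:loop}; in case i) this holds because $y\lesssim m$. Note that $\Phi^\flat$ satisfies \eqref{eq:loop} by definition. Subtracting the two equations gives, on $\cG$,
\[
(\varphi_s-\varphi_s^*)\tilde D_s=s\cL\Theta_s+O(\sqrt{y\nu}).
\]
Let $h_s=\Delta/\tilde D_s$. Since $\Delta=\int_\eta^{2\eta}(\varphi_s-\varphi_s^*)\frac{ds}{2s}$, we obtain
\[
\E\Delta^2\lesssim\sup_s\,s\,|\E[h_s\cL\Theta_s]|+\E[|\Delta|\sqrt\varepsilon].
\]
Lemma \ref{lem:loop} also gives $s|\nabla h_s\cdot\nabla\Theta_s|\lesssim\varepsilon+|\Delta|\sqrt\varepsilon$ on $\cG$. So \eqref{eq:stein} and Young's inequality yield
\begin{equation}\label{eq:master}
\E\Delta^2\lesssim\E\varepsilon+\sup_s\,s\,\E\Err(h_s,\Theta_s).
\end{equation}

Suppose first that $x<\ell$, which occurs only in case iii). Lemma \ref{lem:small} and $\tilde D_s\ge1$ give
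\[
s\Err(h_s,\Theta_s)\lesssim\frac{\ell^2}n\cdot\ell n^2\cdot n^{-8/5}(1+|\Delta|)
\]
outside a negligible event. Thus $\E\Delta^2\lesssim1$.

Now let $x\ge\ell$. Apply Lemma \ref{lem:der} at the parameters $\eta$, $s$ and $2\eta$ to the one or two bodies involved. Let $\zeta$ and $\cR$ denote the sums of the resulting quantities. Along a segment, $\Delta$ changes by $o(1)$ and $\tilde D_s$ by $o(D)$. By the Leibniz rule,
\[
|\partial^3(h_s\partial\Theta_s)|\lesssim(1+|\Delta|)\,\zeta^4/D .
\]
Indeed, $\partial^3\tilde D_s$ occurs only together with $\partial\Theta_s$, and their product is $O(D\zeta^4)$. Hence \eqref{eq:master} gives
\begin{equation}\label{eq:master2}
\E\Delta^2\lesssim\sup_s\E\bigl[\mathbf 1_\cG\bigl(\varepsilon+\cR/D+(\cR/D)^2\bigr)\bigr].
\end{equation}
On $\cG$ we have $\varphi\le y\lesssim x$ and $D\asymp m+x+\eta$. By \eqref{eq:R},
\[
\varepsilon+\frac\cR D\lesssim\frac{m+\ell+\min(n,\eta)}{m+x+\eta}\lesssim1 .
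\]
As $\eta/x=x/n$, this proves ii) and the rest of iii).

In case i) we have $\ell\le x\le m$ and $\eta\le m$, so that $\cR\lesssim m(\varphi/x)^{1/4}+x$ for each parameter. Take expectations in \eqref{eq:loop} and use \eqref{eq:stein} with $h=1$. This gives
\[
m\,\E\varphi\lesssim x^2+m(\E\varphi/x)^{1/4},\qquad\text{whence}\qquad\E\varphi\lesssim x^2/m+x^{-1/3}.
\]
The same holds at every $s\in[\eta,2\eta]$. Finally, $\varepsilon\lesssim x/m$ on $\cG$. So the right side of \eqref{eq:master2} is $\lesssim x/m+\sup_s(\E\varphi_s/x)^{1/4}$, which proves i).\hfill$\Box$

\section{Proof of Theorem \ref{thm:body} and Theorem \ref{thm:simplex}}\label{sec:clt}

We have $k^2/(n+1)\le\tr M^2\le k$, $\sum_jM_{jj}^2\le\tr M^2$ and $\kappa\ge-2$. Since $-\ln(1-t)-t\ge t^2/2$, it follows that $\liminf\sigma_n^2\ge\rho^4/4$.

\subsection{The case $\rho=1$}

The same bounds on $\tr M^2$ give
\begin{equation}\label{eq:rho1}
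\sigma_n^2=\frac12\ln\frac{n+1}{m+1}+O(1),\qquad\mu_n=\frac12\ln\frac{n!}{m!}-\frac12\ln\frac{n+1}{m+1}+O(1).
\end{equation}
In particular $\sigma_n\to\infty$. If $m=0$, the ratio $V_n(AK)/V_n(K)$ does not depend on the admissible set $K\subset\R^d$. The assertion is then \cite[Theorem 1.1]{ABG}. For $m\ge1$ we use the following result.

\begin{thm}[Wang, Han and Pan \cite{WHP}]\label{thm:WHP}
Let $A_k$ be an $n\times k$ matrix with independent entries of mean zero, variance one and uniformly bounded fourth moments. If $k<n$ and $k/n\to1$, then
\[
\frac{\ln\det(A_k^\top A_k)-\sum_{j=1}^k\ln(n-j)}{\sqrt{-2\ln(1-k/n)}}\tod Z .
\]
\end{thm}

The sum equals $\ln(n!/m!)-\ln(n/m)$. The error in Theorem \ref{thm:compare} is $O_\Pro(1)$ if $m\ge\ell^4$. Otherwise it is $O_\Pro(\ln\ln n)$, while $\sigma_n^2\sim\frac12\ln n$. In both cases it is $o_\Pro(\sigma_n)$. So Theorem \ref{thm:body} for $\rho=1$ follows from \eqref{eq:rho1} and Slutsky's theorem.

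\subsection{The case $\rho<1$}

Passing to subsequences, we may assume that
\[
\frac1n\tr M^2\to\mathsf a\in[\rho^2,\rho],\qquad\frac1n\sum_jM_{jj}^2\to\mathsf b .
\]
Fix $0<\tau<(1-\rho)^2/2$ and take $\eta=\tau n$, so that $x\le m$. New constants may now depend on $\tau$. Let $g_\tau>0$ solve $g_\tau(\tau+\frac1{1+g_\tau})=\rho$, and put $\theta=(1+\tau(1+g_\tau))^{-1}$. Since $g_\tau\le\rho/(1-\rho)$, we have $\theta\to1$ as $\tau\to0$. In Section \ref{sec:macro} we prove that
\begin{equation}\label{eq:macro}
\Phi_\eta-\E\Phi_\eta\tod\sigma(\tau)Z,\qquad\sigma(\tau)^2:=-\tfrac12\ln(1-\theta^2\mathsf a)+\tfrac\kappa4\theta^2\mathsf b .
\end{equation}

Now $|v|\le\eta^{-1/2}$ for every matrix $A$. After the shear, $\eta G$ is the lower right block of $\av{w(t)P(t)}/\av{w(t)}$. By \eqref{eq:dual} and \eqref{eq:complex}, this quotient differs from $\av P$ by $O(1)$ in $\|\cdot\|_2$ for complex $|t|\le c_0\sqrt\eta$. So Cauchy's estimates give, for all $A$ and each fixed $b\ge1$,
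\begin{equation}\label{eq:cauchy}
|\partial^b\Phi|\lesssim n^{-b/2},\qquad\|\partial^bG\|_2\lesssim n^{-1-b/2}.
\end{equation}

For Gaussian $A$, the map $K\mapsto\E V_k(W_\eta^{1/2}K)$ is a continuous, motion invariant valuation of degree $k$. By Hadwiger's theorem it equals $e^{c_n(\tau)}V_k(K)$ for some number $c_n(\tau)$. Moreover $\|\nabla\Phi\|_2^2\le y/\eta\lesssim1$. By Gaussian concentration, all moments of $e^{\Phi-\E\Phi}$ are bounded. Therefore
\begin{equation}\label{eq:mean}
\E\Phi_\eta=\ln V_k(K)+c_n(\tau)+O(1),
\end{equation}
uniformly over all polytopes $K\subset\R^d$ of dimension at least $k$. The first three moments of $\xi$ and $Z$ agree. So Lindeberg's replacement of one entry at a time, with $|\partial^4\Phi|\lesssim n^{-2}$, extends \eqref{eq:mean} to general $\xi$. For Gaussian $\xi$, \eqref{eq:macro} and uniform integrability identify the $O(1)$ term as $-\sigma(\tau)^2/2+o(1)$.

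Let $\sigma=\lim\sigma_n=\lim_{\tau\to0}\sigma(\tau)>0$. The constant in \eqref{eq:remove} does not depend on $\tau$. Hence \eqref{eq:remove} and \eqref{eq:macro} show that the L\'evy distance between $\Phi_0-(\E\Phi_\eta-\Phi_\eta^\flat)$ and $\sigma Z$ tends to zero, when first $n\to\infty$ and then $\tau\to0$. If $b_n$ denotes a median of $\Phi_0$, it follows that
\begin{equation}\label{eq:median}
\Phi_0-b_n\tod\sigma Z,\qquad\lim_{\tau\to0}\limsup_{n\to\infty}|b_n-\E\Phi_\eta+\Phi_\eta^\flat|=0 .
\end{equation}

The number $c_n(\tau)-\Phi_\eta^\flat$ depends neither on $K$ nor on $\xi$. We determine it from the Gaussian image of $C^k\times\{0\}$. There $\mathsf a=\rho$, and $\Phi_0$ is distributed as $\frac12\sum_{j=m+1}^n\ln\chi_j^2$ with independent terms. Since $\E\ln\chi^2_j=\ln j-1/j+O(j^{-2})$, Lyapunov's theorem gives $b_n=\frac12\ln\frac{n!}{m!}+\frac12\ln(1-\rho)+o(1)$. Consequently,
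\[
\lim_{\tau\to0}\limsup_{n\to\infty}\Bigl|c_n(\tau)-\Phi_\eta^\flat-\frac12\ln\frac{n!}{m!}-\frac14\ln(1-\rho)\Bigr|=0 .
\]
For general $K_n$ put $\beta_n:=b_n-\ln V_k(K_n)-\mu_n$. By \eqref{eq:mean} and \eqref{eq:median}, used with one small $\tau$, this sequence is bounded. For Gaussian $\xi$ we have $-\sigma^2/2=\frac14\ln(1-\mathsf a)$, and letting $\tau\to0$ gives $\beta_n\to0$. The definition of $\beta_n$ does not depend on the subsequence. So Theorem \ref{thm:body} is proved once \eqref{eq:macro} is established.

\subsection{Proof of \eqref{eq:macro}}\label{sec:macro}

We replace $\Phi_\eta$ by a log-determinant, and treat the latter by the martingale method of Bai and Silverstein \cite[Chapter 9]{BS}.

\smallskip
\emph{Step 1: replacement by a log-determinant.}
Let $\Gamma:=(I-GW)^{-1}G$. If $G$ is invertible, then $\Gamma=(G^{-1}-W)^{-1}$. Since $G\preceq\Lambda$, we get $0\preceq\Gamma\preceq\eta^{-1}I$, and by continuity this holds for singular $G$ as well. Differentiation gives
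\[
\partial\Gamma=(I+\Gamma W)\,\Psi\,(I+W\Gamma),\qquad\Psi=\Psi^{ij}:=\partial G+G(\partial W)G .
\]
By \eqref{eq:G}, the matrix $\Psi$ involves only the error $\cE$. Proposition \ref{prop:hess} ii) and \eqref{eq:dW} therefore give
\begin{equation}\label{eq:psi}
\sum_{i,j}\|\Psi^{ij}\|_2^2\lesssim k/\eta^3\lesssim n^{-2}.
\end{equation}
On $\cG$ it follows that $\sum_{i,j}\|\partial\Gamma\|_2^2\lesssim n^{-2}$. By \eqref{eq:cauchy} we also have $\|\partial^2\Gamma\|_2\lesssim n^{-2}$ on the segments. The Efron--Stein inequality bounds the variance by the expected sum of the squared changes caused by setting one entry to zero. With $\bar\Gamma=\E\Gamma$, Taylor's formula thus yields $\E\|\Gamma-\bar\Gamma\|_2^2\lesssim\ell n^{-2}$.

Put
\[
\tilde\Phi:=\tfrac12\ln\det(I+\bar\Gamma W),\qquad R:=(I+\bar\Gamma W)^{-1}\bar\Gamma .
\]
Then $\nabla\tilde\Phi=AR$, $0\preceq R\preceq\eta^{-1}I$ and $\partial R=-R(\partial W)R$. The identity $G-R=(I-GW)(\Gamma-\bar\Gamma)(I-WR)$ shows that
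\begin{equation}\label{eq:GR}
\E\|G-R\|_2^2\lesssim\ell n^{-2}.
\end{equation}
We have
\[
\partial^2\Phi=G_{jj}-(AGA^\top)_{ii}G_{jj}-(AG)_{ij}^2+(A\Psi^{ij})_{ij}.
\]
The same formula holds for $\tilde\Phi$, with $R$ in place of $G$ and without the last term. So on $\cG$, by \eqref{eq:psi},
\[
\sum_{i,j}\bigl(|\partial(\Phi-\tilde\Phi)|^2+|\partial^2(\Phi-\tilde\Phi)|^2\bigr)\lesssim n\|G-R\|_2^2+n^{-1}.
\]
The third derivatives of $\Phi$ and $\tilde\Phi$ are $O(n^{-3/2})$ on the segments. A second use of the Efron--Stein inequality gives $\Var(\Phi-\tilde\Phi)\lesssim\ell^3/n$. It therefore suffices to prove \eqref{eq:macro} for $\tilde\Phi$.

\smallskip
\emph{Step 2: the mean of $R$.}
Let $B$ be a $d\times d$ matrix with $\|B\|_2=1$, and let $T=I+tB$, $|t|\le1/2$. By \eqref{eq:mean} for the body $TK$, the function
\[
t\mapsto\E f(T^\top W_\eta T)-f(T^\top T)-c_n(\tau)
\]
is $O(1)$. Its second derivative is also $O(1)$, by Proposition \ref{prop:hess} ii) and because the condition number of $W_\eta$ has bounded moments. Hence its derivative at zero, which is $\tr((\E[GW_\eta]-M)B)$, is $O(1)$. With \eqref{eq:GR} we get
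\begin{equation}\label{eq:RM}
\|\E[RW_\eta]-M\|_2\lesssim\sqrt\ell .
\end{equation}

Let $\bar R=\E R$ and $g=\tr\bar R$. Let $R_i$ be the matrix $R$ computed without the $i$th row, and put $z_i=Y_i^\top R_iY_i$. Then
\begin{equation}\label{eq:SM}
R=R_i-\frac{R_iY_iY_i^\top R_i}{1+z_i},\qquad\|R-R_i\|_1\le\frac1\eta .
\end{equation}
We use the bound $\E|Y_i^\top BY_i-\tr B|^p\lesssim_p\|B\|_2^p$ for fixed $B$ and $p\ge2$, see \cite[Lemma B.26]{BS}. Together with the bounded differences inequality for $\tr R$, it shows that $z_i=g+O(n^{-1/2})$ in every $L^p$. For $\|B\|_2=1$ we have
\[
\tr(BRW)=\sum_i\frac{Y_i^\top BR_iY_i}{1+z_i},
\]
and the numerators are $O(n^{-1/2})$ in $L^2$. Hence $\|\E[RW]-\hat M\|_2\lesssim1$, where $\hat M:=n\bar R/(1+g)$. Now \eqref{eq:RM} becomes $\|(1+\tau(1+g))\hat M-M\|_2\lesssim\sqrt\ell$. Taking traces shows that $g\to g_\tau$. Thus
\begin{equation}\label{eq:Mhat}
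\frac1n\tr\hat M^2\to\theta^2\mathsf a,\qquad\frac1n\sum_j\hat M_{jj}^2\to\theta^2\mathsf b .
\end{equation}

\smallskip
\emph{Step 3: the martingale.}
Let $\E_i$ be the conditional expectation given $Y_1,\dots,Y_i$, and let $B_i=\E_iR_i=\E_{i-1}R_i$. Linearizing the logarithm at $g$, we get
\[
(\E_i-\E_{i-1})\tilde\Phi=\tfrac12(\E_i-\E_{i-1})\ln(1+z_i)=\frac{Y_i^\top B_iY_i-\tr B_i}{2(1+g)}+O(n^{-1})\quad\text{in }L^2 .
\]
The errors are martingale differences, so their sum tends to zero in $L^2$. The main terms have fourth moments $O(n^{-2})$. Their conditional variances add up to
\begin{equation}\label{eq:condvar}
\frac1{4(1+g)^2}\sum_{i=1}^n\Bigl(2\tr B_i^2+\kappa\sum_j(B_i)_{jj}^2\Bigr).
\end{equation}
By the martingale central limit theorem, it remains to show that \eqref{eq:condvar} tends to $\sigma(\tau)^2$ in probability.

By \eqref{eq:SM}, $(R-R_i)_{jj}=O(n^{-2})$ in $L^2$. The Efron--Stein inequality over the rows gives $(B_i)_{jj}=\bar R_{jj}+O(n^{-3/2})$ in $L^2$. By \eqref{eq:Mhat}, the second part of \eqref{eq:condvar} tends to $\kappa\theta^2\mathsf b/4$.

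For the first part put $u_i:=n(1+g)^{-2}\E\|\E_iR\|_2^2$. This sequence is bounded and increasing in $i$, and $u_0\to\theta^2\mathsf a>0$. Let $R_i'$ be the copy of $R_i$ in which the rows after the $i$th are resampled. Changing one row changes $\tr B_i^2$ and $\tr(R_iR_i')$ by $O(n^{-2})$. So both traces, and also $Y_i^\top R_iR_i'Y_i$, are equal to $(1+g)^2u_i/n+O(n^{-3/2})$ in $L^2$.

By \eqref{eq:SM} and $\|R_i^2\|_2\lesssim n^{-3/2}$, the matrix $(\E_i-\E_{i-1})R$ equals $-\E_i[R_iY_iY_i^\top R_i]/(1+g)$, up to an error whose Hilbert--Schmidt norm is $O(n^{-3/2})$ in $L^2$. Therefore
\[
u_i-u_{i-1}=\frac{n\,\E(Y_i^\top R_iR_i'Y_i)^2}{(1+g)^4}+O(n^{-3/2})=\frac{u_i^2}n+O(n^{-3/2}).
\]
It follows that $1/u_i=1/u_0-i/n+O(n^{-1/2})$. Hence the first part of \eqref{eq:condvar} is
\[
\frac1{2n}\sum_{i=1}^nu_i+o_\Pro(1)=-\frac12\ln(1-\theta^2\mathsf a)+o_\Pro(1).
\]
This proves \eqref{eq:macro}, and with it Theorem \ref{thm:body}.\hfill$\Box$

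\subsection{Proof of Theorem \ref{thm:simplex}}

Take $K_n=\Treg$ or $K_n=T^n$ in Theorem \ref{thm:body}. Part i) follows from \eqref{eq:rho1}. In both cases $M$ commutes with all permutation matrices. So it acts as a scalar on $\mathbf 1^\perp$, and its remaining eigenvalue lies in $[0,1]$. Since $\tr M=k$, the scalar is $k/n+O(1/n)$, and $M_{jj}=k/d$. Hence $\frac1n\tr M^2$ and $\frac1n\sum_jM_{jj}^2$ both tend to $\rho^2$, which gives part ii).\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{ABG} D. Alonso-Guti\'errez, F. Besau, J. Grote, Z. Kabluchko, M. Reitzner, C. Th\"ale, B.-H. Vritsiou and E. Werner, \emph{Asymptotic normality for random simplices and convex bodies in high dimensions}, arXiv:1906.02471.

\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{BPZ} Z. Bao, G. Pan and W. Zhou, \emph{The logarithmic law of random determinant}, Bernoulli 21 (2015).

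\bibitem{CMS} C. Cacciapuoti, A. Maltsev and B. Schlein, \emph{Local Marchenko--Pastur law at the hard edge of sample covariance matrices}, J. Math. Phys. 54 (2013).

\bibitem{Col} A. Colesanti, \emph{From the Brunn--Minkowski inequality to a class of Poincar\'e-type inequalities}, Commun. Contemp. Math. 10 (2008).

\bibitem{GKT} J. Grote, Z. Kabluchko and C. Th\"ale, \emph{Limit theorems for random simplices in high dimensions}, ALEA 16 (2019).

\bibitem{GHT} A. Gusakova, J. Heiny and C. Th\"ale, \emph{The volume of random simplices from elliptical distributions in high dimension}, arXiv:2206.00514.

\bibitem{HJP} J. Heiny, S. Johnston and J. Prochno, \emph{Thin-shell theory for rotationally invariant random simplices}, arXiv:2103.11872.

\bibitem{JM} J. Jalowy and A. Marynych, \emph{Zeros and exponential profiles of (random) polynomials III: Fluctuations}, arXiv:2611.36092.

\bibitem{KMP} Z. Kabluchko, A. Marynych and J. Prochno, \emph{Intrinsic volumes of $\ell_p$-balls and a continuum of Maxwell--Poincar\'e--Borel laws for their curvature measures}, arXiv:2605.11995.

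\bibitem{Lat} R. Lata{\l}a, \emph{Some estimates of norms of random matrices}, Proc. Amer. Math. Soc. 133 (2005).

\bibitem{LSSX} S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu, \emph{Universality transitions in the logarithmic law of random determinants beyond the fourth moment}, arXiv:2609.11688.

\bibitem{LMNPT} M. Lotz, M. B. McCoy, I. Nourdin, G. Peccati and J. A. Tropp, \emph{Concentration of the intrinsic volumes of a convex body}, arXiv:1810.12412.

\bibitem{LP} A. Lytova and L. Pastur, \emph{Central limit theorem for linear eigenvalue statistics of random matrices with independent entries}, Ann. Probab. 37 (2009).

\bibitem{NV} H. H. Nguyen and V. Vu, \emph{Random matrices: law of the determinant}, Ann. Probab. 42 (2014).

\bibitem{PP} G. Paouris and P. Pivovarov, \emph{Small-ball probabilities for the volume of random convex sets}, Discrete Comput. Geom. 49 (2013).

\bibitem{RV1} M. Rudelson and R. Vershynin, \emph{The Littlewood--Offord problem and invertibility of random matrices}, Adv. Math. 218 (2008).

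\bibitem{RV2} M. Rudelson and R. Vershynin, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab. 18 (2013).

\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{SchZ} R. Schneider, \emph{Random zonotopes and valuations}, arXiv:2202.06774.

\bibitem{TTW} C. Th\"ale, N. Turchi and F. Wespi, \emph{Random polytopes: central limit theorems for intrinsic volumes}, arXiv:1702.01069.

\bibitem{WHP} X. Wang, X. Han and G. Pan, \emph{The logarithmic law of sample covariance matrices near singularity}, Bernoulli 24 (2018), 80--114.

\end{thebibliography}

\end{document}
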